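\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,tikz}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dK}{\mathsf{d}_K}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ri}{\operatorname{ri}}

\title{A Characterization of the Risk Preferences for which User Equilibrium is Unique and Statistically Robust}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a recent paper \cite{LX}, Li and Xu smooth the penalty in Watling's Late Arrival Penalised User Equilibrium (LAPUE) and prove, under a strong regularity hypothesis, that the modified equilibrium is statistically robust. They leave open whether the original one is. In this paper, we ask which attitudes to travel time risk, of any functional form, yield a unique and statistically robust equilibrium on every network, and we determine all of them. For independent arc travel times, the monotone and continuous route choice criteria that guarantee unique arc flows are exactly the mixtures of entropic risk measures. For comonotone travel times they are exactly the distortion risk measures, and under arbitrary dependence only the mean remains. Within each family we identify exactly the criteria that admit qualitatively, or quantitatively, robust estimators. For every other criterion, (a) there is a planar network with one origin-destination pair and two equilibria whose disutilities differ by any prescribed factor, and (b) no consistent estimator of the equilibrium on this network is robust. Uniqueness and robustness also fail with Bureau of Public Roads functions. Under a tameness condition satisfied by the usual criteria, an arbitrarily small delay on one arc can reroute essentially all travellers. In particular, neither LAPUE nor its smoothed version is unique or robust in general, however small the positive weight on lateness.
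\end{abstract}

\textbf{Key words.} Route choice under risk, LAPUE, uniqueness of equilibrium, data perturbation, statistical robustness, monotone additive statistics

\section{Introduction}

A traffic assignment model is useful for prediction when it singles out one flow pattern and when this pattern is insensitive to small errors in the data. Wardrop's user equilibrium (UE) \cite{Wardrop} has both properties if the travel time on each arc is continuous and strictly increasing in its flow, because the arc flows then solve a strictly convex program \cite{BMW}.

When travel times are random, the modeller must also decide how travellers compare distributions. Proposals include expected disutility \cite{MS}, the mean plus a multiple of the standard deviation \cite{LLS,NS}, a percentile \cite{OS,Nie} and the mean-excess travel time \cite{CZ}. Watling \cite{Watling} adds an expected penalty for lateness to the mean, which leads to the Late Arrival Penalised User Equilibrium (LAPUE). In most of these models the cost of a path is not a sum of arc costs. Existence of an equilibrium follows from continuity, but the convex program is lost.

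Li and Xu \cite{LX} bring the viewpoint of robust statistics \cite{Hampel,KSZ,GX} to this literature. The distribution in the model is estimated from data that may be perturbed, and one wants the law of the estimated equilibrium to react only slightly to a slight perturbation. They introduce a modified LAPUE (MLAPUE) with a smooth penalty and bound this reaction in the Kantorovich metric. Their result assumes that a strongly regular equilibrium can be selected continuously over all distributions. They note that other penalty functions could be used, and leave the robustness of LAPUE itself open. This suggests a question of model design: \emph{which route choice criteria guarantee a unique and statistically robust equilibrium, whatever the network?}

The closest earlier work is that of Cominetti and Torrico \cite{CT}. They postulate that the ranking of two routes is unchanged when a common independent delay is appended. They observe that the equilibrium problem then reduces to a convex program, and show that among expected utility and rank-dependent preferences only entropic risk measures satisfy the postulate. Mu, Pomatto, Strack and Tamuz \cite{MPST} determine all monotone statistics that are additive over independent sums, and Sandomirskiy et al.\ \cite{SSTW} obtain these statistics from a bracketing axiom in finite games. In each of these works, a form of separability is assumed. To our knowledge, it has not been derived from uniqueness or stability of traffic equilibrium. Known characterizations of uniqueness concern the topology of networks with heterogeneous users \cite{Milchtaich,MP}. Nearer in spirit is the work of Kukushkin \cite{Kukushkin}, where additive aggregation is derived from the existence of pure equilibria in deterministic games with finitely many players.

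In this paper, we answer the question for independent, for comonotone and for arbitrarily dependent arc travel times. We assume no convexity, differentiability or translation invariance of the criterion. First, we prove that arc flows are unique on all networks if and only if the criterion is additive. Second, we prove that robust estimation is possible on all networks if and only if the criterion is additive and suitably continuous. The resulting list is given in Table \ref{tab:main}. The negative half concerns all consistent estimators, so it cannot be avoided by regularization or by a rule for selecting an equilibrium. Third, we show that non-additive criteria of the usual kinds can break down completely under an arbitrarily small perturbation.

The main step is to turn a violation of additivity, however slight, into several equilibria. The generalized Braess graphs of Roughgarden \cite{Roughgarden} and their relatives are known to amplify small deviations in perceived costs \cite{LNS,KS}. We place such a graph in a feedback loop. Congestion changes the premium that travellers attach to a fixed risk, the graph amplifies this change, and the amplified change sustains the congestion. A topological argument then converts multiplicity into non-robustness.

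The paper proceeds as follows. Section \ref{sec:model} introduces the model and characterizes uniqueness. Section \ref{sec:robust} treats statistical robustness. Section \ref{sec:ex} applies the results to the standard criteria and gives a numerical instance, and Section \ref{sec:con} concludes. Proofs are collected in the appendix.

We use the following notation.
\begin{itemize}\itemsep0pt
\item $G$: a directed graph with a set of origin-destination (OD) pairs and demand vector $q$; all simple paths joining an OD pair are available;
\item $\Delta$, $\Pi$: the arc-path and OD-path incidence matrices;
\item $D=\{f\ge 0:\Pi f=q\}$ and $\tilde D=\Delta D$: the feasible path flows and arc flows;
\item $V_a=\{v_a:v\in\tilde D\}$: the interval of feasible flows on arc $a$;
\item $\mathcal N_D(f)$, $\ri D$: the normal cone to $D$ at $f$ and the relative interior of $D$;
\item $L^\infty_+$: the bounded nonnegative random variables on an atomless probability space;
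\item $\mathscr P(\Xi)$: the probability measures on $\Xi$; $\|\cdot\|$: the Euclidean norm;
\item $\dK(P,Q)=\min\{\E\|\xi-\tilde\xi\|:\xi\sim P,\ \tilde\xi\sim Q\}$: the Kantorovich metric.
\end{itemize}

\section{User equilibrium under a general route choice criterion}\label{sec:model}

\subsection{The model}

The travel time on arc $a$ is $T_a(v_a,\xi_a)$. The uncertain factor $\xi_a$ lies in a compact interval $\Xi_a$, and $\xi=(\xi_a)$ has distribution $P$ on $\Xi=\prod_a\Xi_a$.

\begin{assumption}\label{asm}
Each $T_a:V_a\times\Xi_a\to\R_+$ is continuous, strictly increasing in $v_a$ and non-decreasing in $\xi_a$.
\end{assumption}

An \emph{instance} is a tuple $(G,q,\Xi,T)$ satisfying Assumption \ref{asm}. It is \emph{regular} if the functions $T_a$ are Lipschitz continuous, with modulus $L$ in $\xi_a$, and there is $\alpha>0$ such that
\[
T_a(v_a',\xi_a)-T_a(v_a,\xi_a)\ge\alpha(v_a'-v_a)\qquad\text{whenever }v_a'\ge v_a .
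\]
Regularity is a condition on single arcs. It imposes nothing on $\Delta$.

We consider three \emph{dependence classes} $\cP$. In the first, the components of $\xi$ are \emph{independent}, as with local incidents. In the second they are \emph{comonotone}, that is, non-decreasing functions of one common factor such as the weather. In the third they are \emph{arbitrary}. Unless a class is named, every statement below holds for each fixed choice of $\cP$. A pair of random variables is \emph{admissible} if it has the dependence prescribed by $\cP$.

\begin{definition}[Route choice criterion]\label{def:crit}
A criterion is a map $\Phi:L^\infty_+\to\R_+$ such that
\begin{itemize}\itemsep0pt
\item[\rm(a)] $\Phi(X)$ depends only on the law of $X$, and $\Phi(c)=c$ for constants $c$;
\item[\rm(b)] $\Phi(X)\le\Phi(Y)$ if $X\le Y$;
\item[\rm(c)] $\Phi(X+c)>\Phi(X)$ for constants $c>0$;
\item[\rm(d)] $\Phi$ is continuous in the supremum norm.
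\end{itemize}
\end{definition}

Thus $\Phi(X)$ is the sure travel time that a traveller regards as equivalent to $X$. The disutility of path $r$ is
\[
u_r(f,P)=\Phi\Big(\sum_{a\in r}T_a\big((\Delta f)_a,\xi_a\big)\Big),\qquad \xi\sim P .
\]
A flow $f\in D$ is an \emph{equilibrium} if it uses only paths of least disutility for each OD pair, that is,
\begin{equation}\label{eq:VI}
0\in u(f,P)+\mathcal N_D(f).
\end{equation}
Let $\mathcal F(P)$ be the set of equilibria and $\mathcal V(P)=\Delta\mathcal F(P)$ the set of equilibrium arc flows. Both are nonempty, because $u(\cdot,P)$ is continuous and $D$ is convex and compact.

Every continuous and strictly increasing disutility function $U$ gives a criterion $\Phi(X)=U^{-1}(\E[U(X)])$. Consider
\begin{equation}\label{eq:lapue}
U(c)=\theta_1c+\theta_2h(c-\tau,t),\qquad \theta_1,\theta_2,\tau>0,\quad t\ge0,
\end{equation}
where $h(x,t)=(x+t)^2/(4t)$ for $|x|<t$ and $h(x,t)=\max\{x,0\}$ otherwise. Then \eqref{eq:VI} is the LAPUE model when $t=0$ and the MLAPUE model when $t>0$, without flow-independent path attributes ($\theta_0=0$ in \cite{LX}). Percentiles, the mean-excess travel time and all law-invariant coherent risk measures are also criteria.

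\subsection{Additive criteria}

We call $\Phi$ \emph{additive} if $\Phi(X+Z)=\Phi(X)+\Phi(Z)$ for all admissible pairs $(X,Z)$. We call it \emph{$K$-continuous} (\emph{$K$-Lipschitz}) if, for every $B>0$, it is continuous (Lipschitz continuous with some modulus $L_B$) with respect to $\dK$ on the laws supported in $[0,B]$.

Two families play a role. Let $K_\beta(X)=\beta^{-1}\log\E[e^{\beta X}]$ be the entropic risk measure, with $K_{-\infty}$, $K_0$ and $K_\infty$ defined as the essential infimum, the mean and the essential supremum. For a probability measure $\mu$ on $[-\infty,\infty]$, and for a non-decreasing $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$, let
\[
\Phi_\mu(X)=\int K_\beta(X)\,\mu(d\beta),\qquad
\Phi^g(X)=\int_0^\infty g\big(\mathbb P(X>x)\big)\,dx .
\]

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Property on all networks & Independent arcs & Comonotone arcs & Arbitrary\\
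\midrule
1. Unique arc flows & $\Phi_\mu$, any $\mu$ & $\Phi^g$, any $g$ & mean\\
2. Qualitative robustness & $\Phi_\mu$, $\mu(\R)=1$ & $\Phi^g$, $g$ continuous & mean\\
3. Quantitative robustness & $\Phi_\mu$, $\int e^{B|\beta|}d\mu<\infty$ for all $B$ & $\Phi^g$, $g$ Lipschitz & mean\\
\bottomrule
\end{tabular}
\caption{All criteria with the stated property (Theorems \ref{thm:unique} and \ref{thm:robust}).}\label{tab:main}
\end{table}

\begin{proposition}[Representation of additive criteria]\label{prop:rep}
A criterion is additive if and only if it is listed in row 1 of Table \ref{tab:main}. It is additive and $K$-continuous if and only if it is listed in row 2, and additive and $K$-Lipschitz if and only if it is listed in row 3.
\end{proposition}

The representations in row 1 are due to Mu et al.\ \cite{MPST} and Schmeidler \cite{Schmeidler}, and the other rows follow from them by short calculations. What is new in Table \ref{tab:main} is the equivalence with the properties in its first column.

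\subsection{Uniqueness of equilibrium}

For $n\ge3$, let $G_n$ be the network with origin $o$, destination $d$ and the following arcs (Figure \ref{fig}):
\begin{itemize}\itemsep0pt
\item the \emph{bypass} $(o,d)$ and the \emph{access arc} $(o,m)$;
\item the \emph{side arcs} $(m,x_i)$ and $(y_i,d)$ for $1\le i\le n$;
\item the \emph{rungs of type 0}, $(x_i,y_i)$ for $1\le i\le n$, and the \emph{rungs of type 1}, $(x_{i+1},y_i)$ for $1\le i<n$.
\end{itemize}
This network is planar and acyclic. Its paths are the bypass and one \emph{ladder path} of four arcs through each rung. A ladder path has the type of its rung.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,v/.style={circle,draw,inner sep=1pt,minimum size=6.5mm}]
\node[v] (o) at (-2.4,0) {$o$};
\node[v] (m) at (3.9,2) {$m$};
\node[v] (d) at (5.2,-2) {$d$};
\foreach \i in {1,2,3,4}{
 \node[v] (x\i) at ({2.6*\i-2.6},0) {$x_\i$};
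 \node[v] (y\i) at ({2.6*\i-1.3},0) {$y_\i$};
 \draw[->] (m)--(x\i); \draw[->] (y\i)--(d); \draw[->,very thick] (x\i)--(y\i);}
\draw[->,dashed,thick] (x2)--(y1); \draw[->,dashed,thick] (x3)--(y2); \draw[->,dashed,thick] (x4)--(y3);
\draw[->] (o) to[bend left=12] (m); \draw[->] (o) to[bend right=12] (d);
\end{tikzpicture}
\caption{The network $G_4$. Rungs of type 0 are bold and rungs of type 1 are dashed.}\label{fig}
\end{figure}

\begin{theorem}[Uniqueness is equivalent to additivity]\label{thm:unique}
Let $\Phi$ be a criterion.
\begin{itemize}
\item[\rm(i)] Suppose that $\Phi$ is additive, and let $\phi_a(v,P)=\Phi(T_a(v_a,\xi_a))$ with $\xi\sim P$. For every instance and every $P\in\mathscr P(\Xi)$, the problem
\begin{equation}\label{eq:arcVI}
0\in\phi(v,P)+\mathcal N_{\tilde D}(v)
\end{equation}
has a unique solution $\bar v(P)$. If $P\in\cP$, then $\mathcal V(P)=\{\bar v(P)\}$.
\item[\rm(ii)] Suppose that $\Phi$ is not additive, and let $\Lambda>1$. Then there are a regular instance with $C^\infty$ arc times on some $G_n$ and a distribution $P\in\cP$ with two equilibria as follows: both use all paths, their arc flows differ, and the disutility of the travellers in one exceeds $\Lambda$ times that in the other.
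\end{itemize}
\end{theorem}

Part (i) is the classical argument, given for independent arcs in \cite[Section 2.3]{CT}. Part (ii) is its converse. It also shows that a nearly additive criterion need not give nearly unique predictions: over all networks, the largest ratio between two equilibrium disutilities is either $1$ or infinite.

\section{Statistical robustness}\label{sec:robust}

\subsection{All data perturbation}

Fix an instance. An \emph{estimator} is a sequence of Borel maps $\hat v_M:\Xi^M\to\tilde D$, applied to $M$ i.i.d.\ observations of $\xi$. We write $\mathcal L_M(P)=P^{\otimes M}\circ\hat v_M^{-1}$ for its law when the data are generated by $P$.

\begin{definition}[Consistency and robustness]
An estimator is
\begin{itemize}\itemsep0pt
\item[\rm(a)] consistent if, under each $P\in\cP$, it converges in probability to some point $v(P)\in\mathcal V(P)$;
\item[\rm(b)] qualitatively robust if, for all $P\in\cP$ and $\varepsilon>0$, there are $\delta>0$ and $M_0$ such that $\dK(\mathcal L_M(P),\mathcal L_M(Q))\le\varepsilon$ whenever $M\ge M_0$, $Q\in\cP$ and $\dK(P,Q)\le\delta$;
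\item[\rm(c)] quantitatively robust if there is a constant $C$ such that $\dK(\mathcal L_M(P),\mathcal L_M(Q))\le C\,\dK(P,Q)$ for all $M$ and all $P,Q\in\cP$.
\end{itemize}
\end{definition}

Property (b) is the notion of Hampel \cite{Hampel}, and (c) is the form of robustness used in \cite{GX} and \cite[Theorem 3.3]{LX}. In (a), the estimator is free to choose which equilibrium it approaches. We can now state the main result.

\begin{theorem}[Characterization of statistically robust criteria]\label{thm:robust}
Let $\Phi$ be a criterion.
\begin{itemize}
\item[\rm(i)] Every instance has a consistent and qualitatively robust estimator if and only if $\Phi$ is listed in row 2 of Table \ref{tab:main}. If $\Phi$ is not additive, the instance in Theorem \ref{thm:unique}(ii) can be chosen to have no such estimator.
\item[\rm(ii)] Every regular instance has a consistent and quantitatively robust estimator if and only if $\Phi$ is listed in row 3.
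\item[\rm(iii)] Let $\Phi$ be listed in row 3, and consider a regular instance with $T_a\le B$ for all $a$. Let $\hat v_M=\bar v(P_M)$, where $P_M$ is the empirical distribution of the data, and let $C=LL_B/\alpha$. Then, for all $M$ and all $P,Q\in\mathscr P(\Xi)$,
\begin{align}
\dK(\mathcal L_M(P),\mathcal L_M(Q))&\le C\,\dK(P,Q),\label{eq:rob}\\
\E_{Q^{\otimes M}}\|\hat v_M-\bar v(P)\|&\le C\Big(\dK(P,Q)+\frac{\operatorname{diam}\Xi}{2\sqrt M}\Big).\label{eq:rate}
\end{align}
\end{itemize}
\end{theorem}

The constant $C$ does not depend on the network, no strong regularity is needed, and the perturbed distribution $Q$ need not belong to $\cP$. There is no conflict between part (i) and \cite[Theorem 3.3]{LX}. That theorem assumes a continuous selection of equilibria, and we prove that our instances have none.

\subsection{GBPR functions}

One may suspect that the failures are caused by unusual arc performance functions. Applications commonly use the generalized Bureau of Public Roads (GBPR) function with random capacity $\kappa_a$,
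\begin{equation}\label{eq:bpr}
T_a=t_a^0\big(1+b_a(v_a/\kappa_a)^\nu\big)=t_a^0+\xi_av_a^\nu,\qquad t_a^0>0,\quad \xi_a=t_a^0b_a\kappa_a^{-\nu}>0 .
\end{equation}
The next theorem shows that this restriction does not rescue any non-additive criterion.

\begin{theorem}[Failure with GBPR functions]\label{thm:bpr}
Let $\Phi$ be a criterion that is not additive, and fix $\nu>0$. There is a regular instance, with all arc times of the form \eqref{eq:bpr}, such that $\mathcal V(P)$ is not a singleton for some $P\in\cP$ and no consistent estimator is qualitatively robust. Only one OD pair in this instance has more than one path.
\end{theorem}

\subsection{Breakdown analysis}

We next ask how large the effect of a small perturbation can be. Call $\Phi$ \emph{tame} if, for each probability vector $(w_1,\dots,w_k)$, the value of $\Phi$ at the law with mass $w_i$ at $x_i$ is a semialgebraic function of $(x_1,\dots,x_k)$, or more generally is definable in an o-minimal expansion of the real field. The criteria given by \eqref{eq:lapue} are tame. So are all $\Phi^g$, which include percentiles and the mean-excess travel time.

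\begin{theorem}[Complete breakdown]\label{thm:break}
Let $\Phi$ be a tame criterion that is not additive. There are a regular instance with one OD pair and demand $q$, and distributions $P^p\in\cP$ for small $|p|$, such that $P^p$ arises from $P^0$ by adding the constant $p$ to the travel time of one arc, $\dK(P^p,P^0)=|p|$, and the following assertions hold.
\begin{itemize}
\item[\rm(i)] $\mathcal F(P^0)$ is a line segment whose endpoints $f^-$ and $f^+$ use disjoint sets of paths.
\item[\rm(ii)] $\mathcal F(P^p)$ converges in the Hausdorff distance to $\{f^-\}$ as $p\uparrow0$, and to $\{f^+\}$ as $p\downarrow0$.
\item[\rm(iii)] For every small $\varepsilon>0$, every $M$ and every Borel map $\hat f_M:\Xi^M\to D$,
\[
\sup_{|p|\le\varepsilon}\ \E_{(P^0)^{\otimes M}}\Big[\min_{f\in\mathcal F(P^p)}\|\hat f_M-f\|_1\Big]\ge q .
\]
\end{itemize}
\end{theorem}

In part (iii), $P^p$ is the true distribution and $P^0$ generates the perceived data. The $\ell_1$-diameter of $D$ is $2q$. Hence in the worst case every method, consistent or not, misassigns half of the demand on average, however small the perturbation and however large the sample. The error is measured from the nearest true equilibrium.

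\section{Examples}\label{sec:ex}

\subsection{Example 1: the standard criteria}

\begin{corollary}\label{cor}
\begin{itemize}
\item[\rm(i)] With independent arcs, expected disutility gives unique arc flows on all networks if and only if $U$ is affine or $U(c)=k_0+k_1e^{\beta c}$, and it then satisfies row 3 of Table \ref{tab:main}. In the other two classes, $U$ must be affine. In particular, Theorems \ref{thm:unique}(ii), \ref{thm:bpr} and \ref{thm:break} apply to LAPUE and MLAPUE for all parameters in \eqref{eq:lapue} and in all three classes.
\item[\rm(ii)] With independent arcs, a positively homogeneous criterion gives unique arc flows on all networks if and only if it is a convex combination of the essential infimum, the mean and the essential supremum. This excludes the percentile and the mean-excess travel time at every level in $(0,1)$.
\item[\rm(iii)] The mean is the only criterion that admits consistent and qualitatively robust estimators on all networks both for independent and for comonotone arcs.
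\item[\rm(iv)] With independent arcs, the conclusions for non-additive criteria in Theorems \ref{thm:unique} and \ref{thm:robust}--\ref{thm:break} also hold for $\Phi(X)=\E[X]+\gamma\sqrt{\operatorname{Var}X}$ with any $\gamma>0$, although this map is not monotone.
\end{itemize}
\end{corollary}

By part (i), no redesign of the lateness penalty helps as long as the disutility is affine on some interval, for instance for sufficiently early arrivals, without being affine everywhere.

\subsection{Example 2: a network with a continuum of LAPUE}

Take $G_4$ with demand $16$, and let $\theta_1=1$, $\theta_2=2$, $\tau=600$ and $0\le t\le16$. For $s\in[0,1]$, send flow $s$ along the bypass, $4(1-s)$ along each path of type 0 and $5s$ along each path of type 1. Prescribe the deterministic parts of the arc times as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Arc & Flow & Deterministic time\\
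\midrule
bypass & $s$ & $550+30s$\\
access & $16-s$ & $10-5s$\\
$(m,x_i)$ & $4(1-s)$ if $i=1$, otherwise $4+s$ & $10+5(2i-3)s$\\
$(y_i,d)$ & $4(1-s)$ if $i=4$, otherwise $4+s$ & $10+5(7-2i)s$\\
rung of type 0 & $4(1-s)$ & $10-3s$\\
rung of type 1 & $5s$ & $520+5s$\\
\bottomrule
\end{tabular}
\end{center}
In every row, time increases strictly with flow. Extend each row to a continuous, strictly increasing function from $[0,16]$ to $[1,\infty)$. Add a uniform variable on $[-1,1]$ to every arc, and add to every rung of type 0 a delay of $600$ that occurs with probability $3/4$. All these variables are independent.

The bypass and the paths of type 1 have mean time $550+30s$ and are never penalised. A path of type 0 has deterministic part $40+12s$, and its expected disutility is
\[
(40+12s)+\tfrac34\cdot600+2\cdot\tfrac34(40+12s)=550+30s .
\]
So every $s\in[0,1]$ gives an equilibrium, and these equilibria have different arc flows.

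Here the mean arc times are strictly increasing, and the density of each path time is a translate of a fixed density. The expected penalty on a path is therefore a continuous non-decreasing function of its mean time. These are the hypotheses of \cite[Theorem 2.1]{LX}, attributed there to \cite{Watling}, and of \cite[Proposition 2.1]{LX}. The uniqueness assertions of those two statements thus require further assumptions.

\section{Concluding remarks}\label{sec:con}

We have determined all route choice criteria for which user equilibrium is unique, and all for which it can be estimated robustly, on every network. Additivity is usually adopted for computational convenience or as a behavioural postulate. Our results show that it is necessary for either guarantee. As an unconditional statement, the robustness question for LAPUE left open in \cite{LX} has a negative answer, and smoothing the penalty does not change this. A modeller who needs both risk aversion and a guarantee of robustness can use entropic criteria when arcs are independent, or the mean-excess travel time when they are driven by one factor. No criterion other than the mean is robust in both situations.

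The negative results are worst-case statements. The size of the network depends on the criterion, and a non-additive model may behave well on a particular network. We have also assumed bounded travel times and a single criterion shared by all travellers. We do not know whether the list in Table \ref{tab:main} becomes longer when only series-parallel networks are allowed.

\appendix
\section*{Appendix}

\section{Preliminaries}

Besides Brouwer's fixed point theorem, we use the following known results.
\begin{itemize}
\item[(F1)] \cite[Theorem 1]{MPST}. A law-invariant map $\Phi:L^\infty\to\R$ with $\Phi(c)=c$ is monotone and additive over independent sums if and only if $\Phi=\Phi_\mu$ for a Borel probability measure $\mu$ on $[-\infty,\infty]$. This measure is unique.
\item[(F2)] The Choquet integral $\Phi^g$ is additive over comonotone sums; see \cite{Schmeidler}.
\item[(F3)] Invariance of domain: a continuous injection from an open subset of $\R^k$ into $\R^k$ has open image.
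\item[(F4)] A real function on an interval that is definable in an o-minimal expansion of the real field is $C^1$ outside a finite set \cite[Chapter 7]{vdD}.
\end{itemize}

The next lemma converts multiplicity into discontinuity. That continuity of a solution map can force it to be single-valued is a familiar phenomenon for variational inequalities; see \cite{DR}.

\begin{lemma}\label{lem:sel}
Let $D=\{f\in\R^N_+:\sum_rf_r=q\}$ with $q>0$. Let the path disutilities $u_r(f,p_r)$ be continuous on $D\times\R_+$ and strictly increasing in $p_r$, with $u_r(f,p_r)\ge p_r$. Let $\bar p>\max_{r,f}u_r(f,0)$. If for $p=0$ there are two equilibria in $\ri D$, then there is no continuous map $\sigma:[0,\bar p]^N\to D$ such that $\sigma(p)$ is an equilibrium for every $p$.
\end{lemma}

\begin{proof}
Suppose that $\sigma$ exists. The set $H=\{p\in[0,\bar p)^N:\min_rp_r=0\}$ is homeomorphic to an open subset of $\R^{N-1}$ through $p\mapsto(p_r-p_N)_{r<N}$. For $f\in D$, define $\pi(f)\in H$ by
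\[
u_r(f,\pi_r(f))=\max_{r'}u_{r'}(f,0),\qquad r=1,\dots,N .
\]
The solution is unique and bounded, so $\pi$ is continuous.

Let $O=H\cap\sigma^{-1}(\ri D)$, which is open in $H$. If $p\in O$, all paths have the same disutility at $\sigma(p)$. Since $\min_rp_r=0$, this disutility equals $\max_ru_r(\sigma(p),0)$, and so $p=\pi(\sigma(p))$. Hence $\sigma$ is injective on $O$, and
\[
W:=\sigma(O)=\{f\in\ri D:\sigma(\pi(f))=f\}.
\]
The set $W$ is open in $\ri D$ by (F3), and closed in $\ri D$ by the last formula.

We show that $W$ is nonempty. Let $\tilde\sigma(p)=\sigma(p-(\min_rp_r)\mathbf 1)$. Let $p$ be a fixed point of the map that sends $p$ to the projection of $p+\tilde\sigma(p)-(q/N)\mathbf 1$ onto $[0,\bar p]^N$. Then
\[
p_r>0\ \Rightarrow\ \tilde\sigma_r(p)\ge q/N,\qquad p_r<\bar p\ \Rightarrow\ \tilde\sigma_r(p)\le q/N .
\]
If $p_r=\bar p$ and $p_{r'}=0$ for some $r,r'$, then path $r$ would be used at $\sigma(p)=\tilde\sigma(p)$ although $r'$ is strictly better. So either all $p_r>0$ or all $p_r<\bar p$. In both cases $\tilde\sigma(p)=(q/N)\mathbf 1$ and $p-(\min_rp_r)\mathbf 1\in O$.

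As $\ri D$ is connected, $W=\ri D$. Both equilibria for $p=0$ satisfy $\pi(f)=0$. Thus both equal $\sigma(0)$, a contradiction.
\end{proof}

\section{Proofs for Section \ref{sec:model}}

\subsection{Proof of Proposition \ref{prop:rep}}

A pair $(X,c)$ with $c$ constant is admissible in every class. Hence an additive criterion satisfies $\Phi(X+c)=\Phi(X)+c$.

\emph{Independent arcs.} Extend $\Phi$ to $L^\infty$ by translation. Row 1 then follows from (F1).

Let $I_w$ be the indicator of an event of probability $w$. For $0<w<1$ we have $\Phi_\mu(I_w)\ge\mu(\{\infty\})$ and $\Phi_\mu(1-I_w)\le1-\mu(\{-\infty\})$. Letting $w\downarrow0$ shows that $K$-continuity implies $\mu(\R)=1$. The converse follows from dominated convergence.

On laws supported in $[0,B]$, the map $K_\beta$ is $\dK$-Lipschitz with modulus $e^{B|\beta|}$, the ratio of the largest to the smallest value of $e^{\beta x}$ on $[0,B]$. So the condition in row 3 is sufficient. Conversely, let $\Phi_\mu$ be $K$-Lipschitz. Then $\mu(\R)=1$, and $0\le K_\beta(BI_w)/w\to(e^{\beta B}-1)/\beta$ as $w\downarrow0$, the limit being $B$ for $\beta=0$. Fatou's lemma gives $\int(e^{\beta B}-1)\beta^{-1}d\mu\le BL_B$. The identity $B-K_\beta(B-BI_w)=K_{-\beta}(BI_w)$ gives the same bound with $-\beta$ in place of $\beta$. Since $B$ is arbitrary, all exponential moments of $\mu$ are finite.

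\emph{Comonotone arcs.} Let $\Phi$ be additive and put $g(w)=\Phi(I_w)$. Additivity gives $\Phi(cI_w)=cg(w)$ for rational $c\ge0$, and continuity gives it for all $c\ge0$. A finitely valued $X$ is a comonotone sum of multiples of indicators of its upper level sets, so $\Phi(X)=\Phi^g(X)$. Uniform approximation gives $\Phi=\Phi^g$. The converse is (F2).

Since the laws of $I_w$ and $I_{w'}$ are at distance $|w-w'|$, the conditions on $g$ in rows 2 and 3 are necessary. They are sufficient because $\dK$ on the line is the $L^1$ distance between distribution functions.

\emph{Arbitrary dependence.} An additive $\Phi$ equals some $\Phi^g$ by the preceding case. Disjoint events give $g(w+w')=g(w)+g(w')$, so $g(w)=w$ and $\Phi$ is the mean. The mean is additive and $K$-Lipschitz. \qed

\subsection{Proof of Theorem \ref{thm:unique}(i)}

For $v_a<v_a'$, let $e=\min_{\xi_a}[T_a(v_a',\xi_a)-T_a(v_a,\xi_a)]>0$. Monotonicity and translation invariance give
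\begin{equation}\label{eq:mono}
\phi_a(v',P)-\phi_a(v,P)\ge e .
\end{equation}
So $\phi(\cdot,P)$ is continuous and strictly monotone, and \eqref{eq:arcVI} has exactly one solution.

If $P\in\cP$, then the time on one arc and any sum of times on other arcs form an admissible pair. In the comonotone case this uses that $T_a$ is non-decreasing in $\xi_a$. Therefore $u(f,P)=\Delta^\top\phi(\Delta f,P)$, and $f\in D$ solves \eqref{eq:VI} if and only if $\Delta f$ solves \eqref{eq:arcVI}. \qed

\subsection{Proof of Theorem \ref{thm:unique}(ii)}

Let $(X,Z)$ be admissible and $Y\in\{0,X\}$. For $z\ge0$ and $\lambda\ge\Phi(X+zZ)$, define the sure delay $c^Y(z,\lambda)\in[0,\lambda]$ by
\begin{equation}\label{eq:comp}
\Phi\big(Y+zZ+c^Y(z,\lambda)\big)=\lambda .
\end{equation}
By Definition \ref{def:crit}, it exists, is unique, is non-increasing in $z$ and is strictly increasing in $\lambda$. It is positive if $\lambda>\Phi(X+zZ)$. As the unique and locally bounded solution of a continuous equation, it depends continuously on $(z,\lambda)$ and on $(Y,Z)$ in the supremum norm.

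A \emph{witness} consists of an admissible pair $(X,Z)$ of positive, finitely valued variables, an ordering $(X_0,X_1)$ of $\{0,X\}$, and two points $(z',\lambda')$ and $(z'',\lambda'')$ with
\[
z'>z''>0,\qquad \Phi(X+z'Z)<\lambda'<\lambda'',
\]
such that the increments $\delta_j=c^{X_j}(z'',\lambda'')-c^{X_j}(z',\lambda')$ satisfy $\delta_0<\delta_1$. Along the segment from the first point to the second, both delays $c^{X_j}$ are positive and strictly increasing.

\begin{lemma}\label{lem:wit}
If $\Phi$ is not additive, then for each $\Lambda>1$ there is a witness with $\lambda''>\Lambda\lambda'$.
\end{lemma}

\begin{proof}
Consider the premium $\varrho(z,\lambda)=c^0(z,\lambda)-c^X(z,\lambda)$. Suppose that it is constant on its domain for every admissible pair. For $c\ge0$ we have $\varrho(0,\Phi(X+c))=\Phi(X+c)-c$. So the constant is $\Phi(X)$, and $\Phi(X+c)=\Phi(X)+c$ for every $X\in L_+^\infty$. Applying this identity to $Z$ gives
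\[
\Phi(X)=\varrho\big(1,\Phi(X+Z)\big)=\Phi(X+Z)-\Phi(Z).
\]
Thus $\Phi$ is additive, contrary to the hypothesis.

Hence $\varrho$ is not constant for some admissible pair. By continuity, it takes different values at two points with $z>0$ and $\lambda>\Phi(X+zZ)$. Let $\lambda''$ exceed $\Lambda$ times the second coordinate of both points. At one of them, which we call $(z',\lambda')$, the value of $\varrho$ differs from $\varrho(0,\lambda'')$. So the increments of $c^0$ and $c^X$ from $(z',\lambda')$ to $(0,\lambda'')$ differ, and we order $\{0,X\}$ accordingly.

These strict inequalities persist if we replace $(0,\lambda'')$ by $(z'',\lambda'')$ with a small $z''>0$, and apply the map $x\mapsto\varepsilon(\lfloor x/\varepsilon\rfloor+1)$ to $X$ and $Z$ with a small $\varepsilon>0$. This map is non-decreasing, so it preserves admissibility.
\end{proof}

On $G_n$ with demand $n^2$, and for $s\in[0,1]$, let $f(s)$ be the flow that sends
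\[
s\ \text{along the bypass},\quad n(1-s)\ \text{along each path of type 0},\quad (n+1)s\ \text{along each path of type 1}.
\]
It is feasible, because $s+n^2(1-s)+(n^2-1)s=n^2$. The next lemma builds arc times that make these flows equilibria.

\begin{lemma}\label{lem:ladder}
Let $S=\{\frac13,\frac23\}$ or $S=[0,1]$, and write $\bar s=s-\min S$. Given a witness, let $(z(s),\lambda(s))$ be the affine function equal to $(z',\lambda')$ at $\min S$ and to $(z'',\lambda'')$ at $\max S$. Put $c_j(s)=c^{X_j}(z(s),\lambda(s))$. Assume that $c_0$ and $c_1$ are Lipschitz on $S$, and that there are $0\le\gamma_0<\gamma_1$ such that, on $S$,
\begin{itemize}\itemsep0pt
\item[\rm(a)] all difference quotients of $c_0$ are at most $\gamma_0$, and all those of $c_1$ are at least $\gamma_1$;
\item[\rm(b)] $c_0(s)>\gamma_0\bar s$.
\end{itemize}
Then there are a regular instance on some $G_n$ and $P\in\cP$ such that, for each $s\in S$, every path has disutility $\lambda(s)$ under $f(s)$. If $S$ has two points, the arc times can be taken to be $C^\infty$.
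\end{lemma}

\begin{proof}
Choose $\eta>0$ such that $4\eta<\gamma_1-\gamma_0$ and $8\eta<\min\{c_0(s)-\gamma_0\bar s,\,c_1(s)\}$ on $S$. Let $n\ge3$ be the least integer with $(2n-5)\eta>\gamma_0$. Then $(2n-5)\eta\le\gamma_0+2\eta$, and therefore
\begin{equation}\label{eq:gap}
\gamma_0<(2n-5)\eta<(2n-3)\eta<\gamma_1 .
\end{equation}
For $s\in S$, prescribe the values of deterministic functions $\ell_a$ as in Table \ref{tab:ladder}.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Arc $a$ & Flow $v_a(s)$ under $f(s)$ & $\ell_a(v_a(s))$\\
\midrule
bypass & $s$ & $\lambda(s)$\\
access & $n^2-s$ & $2\eta-\eta\bar s$\\
$(m,x_i)$ & $n(1-s)$ if $i=1$, otherwise $n+s$ & $2\eta+(2i-3)\eta\bar s$\\
$(y_i,d)$ & $n(1-s)$ if $i=n$, otherwise $n+s$ & $2\eta+(2n-2i-1)\eta\bar s$\\
rung of type 0 & $n(1-s)$ & $c_0(s)-6\eta-(2n-5)\eta\bar s$\\
rung of type 1 & $(n+1)s$ & $c_1(s)-6\eta-(2n-3)\eta\bar s$\\
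\bottomrule
\end{tabular}
\caption{Deterministic parts of the arc times on $G_n$.}\label{tab:ladder}
\end{table}

In each row, the flow and the prescribed value move in the same direction as $s$ increases, with difference quotients that are bounded and bounded away from zero. For the rungs this follows from (a) and \eqref{eq:gap}.

All prescribed values are positive. Indeed, the value on a rung of type 0 is at least $c_0(s)-\gamma_0\bar s-8\eta$, and the value on a rung of type 1 is at least $c_1(\min S)-6\eta$.

Consequently each $\ell_a$ extends to a positive Lipschitz function on $[0,n^2]$ whose difference quotients have a positive lower bound. Similarly, $\zeta(n^2-s)=z(s)$ extends to a positive, non-decreasing Lipschitz function $\zeta$. If $S$ has two points, we use functions $k_1e^{k_2v}$ with $k_1,k_2>0$ for all these extensions. If $S=[0,1]$, we take $\zeta=z(1)$ on $[0,n^2-1]$.

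Let $T_a=\ell_a(v_a)+\zeta(v_a)\xi_a$ on the access arc, and $T_a=\ell_a(v_a)+\xi_a$ on all other arcs. Under $P$, let $\xi_a$ be $Z$ on the access arc, $X_j$ on the rungs of type $j$, and $0$ elsewhere. In the independent class we use independent copies on different rungs, and in the other classes we use the same variable. Then $P\in\cP$. For any compact intervals $\Xi_a\subset\R_+$ containing these values, the instance is regular.

By Table \ref{tab:ladder}, the deterministic parts along a path of type $j$ add up to $c_j(s)$ under $f(s)$. The time on this path is therefore distributed as $X_j+z(s)Z+c_j(s)$, and its disutility is $\lambda(s)$ by \eqref{eq:comp}. The bypass has the sure time $\lambda(s)$.
\end{proof}

To prove Theorem \ref{thm:unique}(ii), take a witness from Lemma \ref{lem:wit}, and let $S=\{\frac13,\frac23\}$ and $\gamma_j=3\delta_j$. Condition (a) holds with equality. Condition (b) holds because $c_0(s)-\gamma_0\bar s=c_0(\frac13)>0$ on $S$. The flows $f(\frac13)$ and $f(\frac23)$ are thus equilibria. They use all paths, differ on the bypass, and have disutilities $\lambda'$ and $\lambda''>\Lambda\lambda'$. \qed

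\section{Proofs for Sections \ref{sec:robust} and \ref{sec:ex}}

\subsection{Proof of Theorem \ref{thm:robust}}

\emph{Necessity in (i) and (ii).} Since $\tilde D$ is bounded, the law $\mathcal L_M(P)$ of a consistent estimator converges in $\dK$ to the point mass at $v(P)$. Let $M\to\infty$ in the definitions of robustness. We find that $P\mapsto v(P)$ is continuous on $\cP$ if the estimator is qualitatively robust, and Lipschitz if it is quantitatively robust.

Suppose that $\Phi$ is not additive, and take the instance and the distribution $P$ constructed for Theorem \ref{thm:unique}(ii). Each path $r$ has an arc that no other path uses, namely its rung or the bypass. In particular, arc flows determine path flows.

For $p\in\R^{2n}_+$, let $P^p$ be obtained by adding $p_r$ to $\xi_a$ on this arc of $r$, for each $r$. This adds the constant $p_r$ to the time of path $r$. The resulting disutilities $u_r(f,p_r)$ satisfy the hypotheses of Lemma \ref{lem:sel}. Take the intervals $\Xi_a$ large enough to accommodate all $p\in[0,\bar p]^{2n}$. We have $P^p\in\cP$ and $\dK(P^p,P^{p'})\le\|p-p'\|$. A consistent and qualitatively robust estimator would therefore give a continuous selection of equilibria on $[0,\bar p]^{2n}$, which contradicts the lemma.

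Suppose next that $\Phi$ is additive. Consider two parallel arcs with demand $B$ and times $v_1+\xi_1$ and $v_2$, where $\Xi_1=[0,B]$ and $\Xi_2=\{0\}$. This instance is regular, and its equilibrium has $v_1=(B-\Phi(\xi_1))/2$. So qualitative robustness forces $\Phi$ to be $K$-continuous, and quantitative robustness forces it to be $K$-Lipschitz. Proposition \ref{prop:rep} completes the proof of necessity.

\emph{Sufficiency in (i).} If $\Phi$ is additive and $K$-continuous, then $\phi$ is jointly continuous in $(v,P)$. By uniqueness and compactness, $\bar v$ is continuous on the compact space $(\mathscr P(\Xi),\dK)$. Since $\dK(P_M,P)\to0$ almost surely, the estimator $\bar v(P_M)$ is consistent. Moreover, $\bar v$ is bounded and uniformly continuous. So for each $\varepsilon>0$ there is $C_\varepsilon$ with
\begin{equation}\label{eq:mod}
\|\bar v(P)-\bar v(Q)\|\le\varepsilon+C_\varepsilon\dK(P,Q)\qquad\text{for all }P,Q\in\mathscr P(\Xi).
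\end{equation}
We pass to the laws of the estimator in the standard way (cf.\ \cite{GX,LX}). Let $(\xi^i,\tilde\xi^i)$ be i.i.d.\ copies of an optimal coupling of $P$ and $Q$. The two empirical distributions satisfy $\dK(P_M,Q_M)\le M^{-1}\sum_i\|\xi^i-\tilde\xi^i\|$. Hence
\begin{equation}\label{eq:couple}
\dK(\mathcal L_M(P),\mathcal L_M(Q))\le\E\|\bar v(P_M)-\bar v(Q_M)\|\le\varepsilon+C_\varepsilon\dK(P,Q),
\end{equation}
which proves qualitative robustness.

\emph{Part (iii) and sufficiency in (ii).} Let $v=\bar v(P)$ and $v'=\bar v(Q)$. By \eqref{eq:mono}, regularity and the two variational inequalities,
\[
\alpha\|v-v'\|^2\le\big(\phi(v,P)-\phi(v',P)\big)^\top(v-v')\le\big(\phi(v',Q)-\phi(v',P)\big)^\top(v-v').
\]
Also $|\phi_a(v',Q)-\phi_a(v',P)|\le LL_B\,\dK(P_a,Q_a)$, where $P_a$ and $Q_a$ are the marginals. Therefore
\begin{equation}\label{eq:lip}
\|\bar v(P)-\bar v(Q)\|\le C\Big(\sum_a\dK(P_a,Q_a)^2\Big)^{1/2}\le C\,\dK(P,Q).
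\end{equation}
The last step applies Jensen's inequality to the vector $(|\xi_a-\tilde\xi_a|)_a$ under an optimal coupling. So \eqref{eq:mod} and \eqref{eq:couple} hold with $\varepsilon=0$ and $C_\varepsilon=C$. This is \eqref{eq:rob}.

Let $F_a$ be the distribution function of $Q_a$, let $F_{M,a}$ be its empirical version, and let $|\Xi_a|$ be the length of $\Xi_a$. By the Cauchy--Schwarz inequality,
\[
\E\big[\dK(Q_{M,a},Q_a)^2\big]\le|\Xi_a|\int_{\Xi_a}\E\big[(F_{M,a}(x)-F_a(x))^2\big]dx\le\frac{|\Xi_a|^2}{4M}.
\]
Together with \eqref{eq:lip} and the triangle inequality, this gives \eqref{eq:rate}. \qed

\subsection{Proof of Theorem \ref{thm:bpr}}

\emph{Step 1: localization.} Take a witness, and let $\rho=\delta_1/\delta_0>1$ and $\bar c=\min_jc^{X_j}(z',\lambda')>0$. If its segment is halved, then on one of the halves the ratio of the two increments is at least $\rho$. So there are arbitrarily short subsegments that are witnesses with $\delta_1\ge\rho\delta_0$.

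Fix $n\ge3$ with $2n-3<\rho(2n-5)$. For such a subsegment, let $S=\{\frac13,\frac23\}$ and $\gamma_j=3\delta_j$, and choose $\eta$ satisfying \eqref{eq:gap}. Prescribe values as in Table \ref{tab:ladder}, but with the constant terms $2\eta$ and $6\eta$ replaced by $\bar c/4$ and $3\bar c/4$. The sums along paths are still $c_j(s)$, and values and flows still move in the same direction.

As the subsegment shrinks, $\gamma_1$ and $\eta$ tend to $0$, while $n$ and the flows stay fixed. So all prescribed values eventually exceed $\bar c/8$, and the ratio of the two values on each arc tends to $1$. The ratio $z(\frac13)/z(\frac23)>1$ also tends to $1$.

\emph{Step 2: the network.} Replace the bypass by two arcs in series, each with half of its prescribed values. Insert a new \emph{noise arc} in series with the access arc, and one in series with each rung of the type $j$ for which $X_j=X$. Every arc is now the only path between its end nodes. By adding OD pairs, we can therefore load each arc with any fixed background flow $\omega_a\ge1$.

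\emph{Step 3: deterministic arcs.} On each arc other than a noise arc, take $\omega_a=1$. Let $v<v'$ be its two total flows and $\ell<\ell'$ its two prescribed values. For a short subsegment,
\begin{equation}\label{eq:fit}
1<\ell'/\ell<(v'/v)^\nu .
\end{equation}
Then the constants $\xi_a=(\ell'-\ell)/(v'^\nu-v^\nu)$ and $t_a^0=\ell-\xi_av^\nu$ are positive, and \eqref{eq:bpr} takes the two prescribed values.

\emph{Step 4: noise arcs.} For a short subsegment there is $\omega\ge1$ with
\[
\Big(\frac{n^2-1/3+\omega}{n^2-2/3+\omega}\Big)^\nu=\frac{z(1/3)}{z(2/3)},
\]
because the left side decreases to $1$ as $\omega\to\infty$. Give the access noise arc this background flow, and let its $\xi_a$ be the multiple of $Z$ for which $\xi_av_a^\nu=z(s)Z$ at both $s\in S$. Now fix the subsegment.

On the noise arc of a rung, take $\omega_a=1/\varepsilon$ and $\xi_a=\varepsilon^\nu X$, with copies of $X$ chosen as in Lemma \ref{lem:ladder}. Then $\xi_av_a^\nu=(1+\varepsilon f_r)^\nu X$, where $r$ is the path through the rung. Give all noise arcs the free-flow time $\varepsilon$.

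As $\varepsilon\downarrow0$, the total time on the noise arcs of a path of type $j$ converges uniformly to $X_j+z(s)Z$. The sure delay that brings the disutility of this path to $\lambda(s)$ therefore converges to $c_j(s)$. Add the difference between that delay and $c_j(s)$ to the value prescribed on the rungs of type $j$. For small $\varepsilon$ this preserves \eqref{eq:fit}, so Step 3 applies to the corrected values. Then $f(\frac13)$ and $f(\frac23)$, together with the background flows, are equilibria.

\emph{Step 5: non-robustness.} For each path $r$ from $o$ to $d$, add $p_r\ge0$ to $\xi_a$ on a deterministic arc that lies on no other path from $o$ to $d$. This adds the sure delay $p_r(1+f_r)^\nu\ge p_r$ to path $r$. Lemma \ref{lem:sel} applies, and we conclude as in the proof of Theorem \ref{thm:robust}. The instance is regular, because $V_a\subset[1,\infty)$ and the compact intervals $\Xi_a$ can be taken in $(0,\infty)$. \qed

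\subsection{Proof of Theorem \ref{thm:break}}

\emph{Construction.} Take a witness. Since $(X,Z)$ is finitely valued and $\Phi$ is tame, equation \eqref{eq:comp} shows that the two delays are definable functions along its segment. By (F4), they are $C^1$ outside a finite set. Their difference is continuous and has increment $\delta_1-\delta_0>0$. So there is a point near which both are $C^1$ and at which $c_1'>c_0'\ge0$.

Pass to a short subsegment around this point and parametrize it by $S=[0,1]$. If it is short enough, then $\gamma_0=\max c_0'$ and $\gamma_1=\min c_1'$ satisfy $\gamma_0<\gamma_1$ and $\gamma_0<c_0(0)$. Lemma \ref{lem:ladder} gives an instance in which every $f(s)$, $0\le s\le1$, is an equilibrium.

We make two further choices. First, let $\alpha_1>0$ be a lower bound for the difference quotients of $\ell_a$ on the rungs of type 1. The side arcs of the paths of type 1 have values prescribed on $[n,n+1]$. Extend them linearly on both sides of this interval with a slope $\epsilon>0$ so small that they stay positive and
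\begin{equation}\label{eq:flat}
2n\epsilon<\alpha_1 .
\end{equation}
Second, split the access arc into two arcs in series, each with half of its deterministic part. The first keeps the term $\zeta(v_a)\xi_a$. The second gets an additive factor $\xi_a$, ranging in a small interval around $0$. Let $P^p$ be the distribution under which this factor equals $p$ and the other factors are as before.

For a ladder path $r$, let $\ell_r(f)=\sum_{a\in r}\ell_a((\Delta f)_a)$. If $r$ has type $j$, then $\ell_r(f(s))=c_j(s)$. Let $f\in\mathcal F(P^p)$ have flow $s$ on the bypass, flows $f_i^0$ on the paths of type 0 and flows $f_i^1$ on the paths of type 1. We distinguish three cases.

\medskip\noindent\emph{Case A: if $0<s\le1$, then $f=f(s)$ and $p=0$.}
The bypass is used, so the least disutility is $\lambda(s)$. The multiplier of $Z$ is $z(s)$. By \eqref{eq:comp} and Definition \ref{def:crit}(c), every ladder path satisfies $\ell_r(f)+p\ge\ell_r(f(s))$, with equality if $f_r>0$. Summing over the ladder paths gives
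\[
\sum_r\big(f_r-f_r(s)\big)\big(\ell_r(f)+p-\ell_r(f(s))\big)\le0 .
\]
Both flows send $n^2-s$ through the ladder, so the terms containing $p$ cancel. With $v=\Delta f$, what remains is
\[
\sum_a\big(v_a-v_a(s)\big)\big(\ell_a(v_a)-\ell_a(v_a(s))\big)\le0 .
\]
Since each $\ell_a$ is strictly increasing, $v=v(s)$, and so $f=f(s)$. Equality on a used ladder path now gives $p=0$.

\medskip\noindent\emph{Case B: if $s=0$ and $p\ge0$, then $f=f(0)$ and $p=0$.}
The bypass has disutility $\lambda(0)$ and the multiplier of $Z$ is $z(0)$. Thus
\begin{equation}\label{eq:B}
\ell_r(f)+p\le\ell_r(f(0))\qquad\text{for every used ladder path }r .
\end{equation}
If some $f_i^0>n$, then the rung and both side arcs of that path carry more flow than under $f(0)$, while the access flow is the same. This contradicts \eqref{eq:B}. So all $f_i^0\le n$.

Let $e=\max_if_i^1$. Since $\sum_i(n-f_i^0)=\sum_if_i^1\le ne$, every side arc carries flow at least $n-ne$. If $e>0$, a path $r$ of type 1 with flow $e$ is used and satisfies
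\[
\ell_r(f)-\ell_r(f(0))\ge\alpha_1e-2\epsilon ne>0
\]
by \eqref{eq:flat}. This again contradicts \eqref{eq:B}. Hence $e=0$ and $f=f(0)$, and \eqref{eq:B} gives $p=0$.

\medskip\noindent\emph{Case C: $s>1$ is impossible if $p\le0$.}
The bypass would be used with disutility above $\lambda(1)$, while the multiplier of $Z$ is $z(1)$. So every ladder path would satisfy $\ell_r(f)>\ell_r(f(1))$.

Let $e=\max_i(n+1-f_i^1)$. The ladder carries less than $n^2-1$, so
\[
0\le\sum_if_i^0<\sum_i(n+1-f_i^1)\le(n-1)e .
\]
In particular $e>0$. Consider a path $r$ of type 1 with flow $n+1-e$. Its side arcs carry at most $n+1+ne$, and the access flow is smaller than under $f(1)$. Therefore $\ell_r(f)-\ell_r(f(1))\le-\alpha_1e+2\epsilon ne<0$, a contradiction.

\medskip\noindent\emph{Conclusion.} For $p=0$, the three cases give $\mathcal F(P^0)=\{f(s):0\le s\le1\}$. The endpoint $f^-=f(0)$ uses only paths of type 0, and $f^+=f(1)$ uses none of them. This proves (i).

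For $p<0$, Cases A and C show that all equilibria have $s=0$. For $p>0$, Cases A and B show that all equilibria have $s>1$. By continuity, any cluster point of equilibria as $p\to0$ lies in $\mathcal F(P^0)$. It must be $f(0)$ if $p\uparrow0$ and $f(1)$ if $p\downarrow0$. Since $D$ is compact, (ii) follows.

Finally, the $\ell_1$-distances from any point to $\mathcal F(P^p)$ and to $\mathcal F(P^{-p})$ add up to at least the distance between these two sets. By (ii), that distance tends to $\|f^+-f^-\|_1=2q$ as $p\downarrow0$. Taking expectations proves (iii). \qed

\subsection{Proof of Corollary \ref{cor}}

\emph{Part (i).} Affine and exponential $U$ give $\Phi=K_\beta$ with finite $\beta$, which is listed in row 3 for independent arcs.

The converse is classical (cf.\ \cite[Theorem 3.1]{CT}), and we recall the argument. Normalize $U(0)=0$. If $\Phi$ is additive, it is translation invariant, so $U$ and $U(\cdot+c)$ rank all lotteries alike. Expected utility representations are unique up to positive affine maps, so $U(x+c)=A(c)U(x)+U(c)$ with $A(c)>0$. Symmetry in $x$ and $c$ gives $A=1+kU$ for a constant $k$. If $k=0$, then $U$ is additive and continuous, hence linear. Otherwise $A(x+c)=A(x)A(c)$, so $A(c)=e^{\beta c}$ and $U=(A-1)/k$.

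For $\beta\ne0$ and non-constant $X$, we have $K_\beta(2X)=2K_{2\beta}(X)\ne2K_\beta(X)$. So only affine $U$ remain in the other two classes. The function \eqref{eq:lapue} is affine on $[\tau+t,\infty)$ but not on $\R_+$, so it has neither form.

\emph{Part (ii).} We have $K_\beta(cX)=cK_{c\beta}(X)$ for $c>0$. By the uniqueness of $\mu$ in (F1), $\Phi_\mu$ is positively homogeneous if and only if $\mu$ is invariant under all dilations. For a finite measure, this means that $\mu$ is concentrated on $\{-\infty,0,\infty\}$. In that case $w\mapsto\Phi(I_w)$ is affine on $(0,1)$, which is false for the percentile and for the mean-excess travel time.

\emph{Part (iii).} Every $\Phi^g$ is positively homogeneous. If it also equals $\Phi_\mu$ with $\mu(\R)=1$, then $\mu$ is the point mass at $0$ by part (ii).

\emph{Part (iv).} The map is tame, is not additive, and satisfies (a), (c) and (d) of Definition \ref{def:crit}. The proofs of the negative results use monotonicity only through the following facts, for admissible $(Y,Z)$ and $c\ge0$: $\Phi(Y+c)\ge c$, $\Phi(Y+Z)\ge\Phi(Z)$, and $\Phi(Y+zZ+c)$ is non-decreasing in $z\ge0$. All three hold for the mean plus a positive multiple of the standard deviation when $Y$ and $Z$ are independent and nonnegative. \qed

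\end{document}
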